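# Simulating a Boltzmann machine by continuous neural dynamics: Gradient Symbolic Computation in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient Symbolic Computation (GSC) searches a discrete set of symbol structures with a diffusion controlled by a quantization strength $q$ and a temperature $T$. Its known guarantees come with exponential time estimates, and Tupper, Smolensky and Cho asked whether better schedules exist. We prove that a periodic schedule for $q$, at fixed $T$, makes the network simulate the discrete Boltzmann machine with polynomial overhead. The only preparation is a change of self-weights and biases that preserves the Harmony of every symbol structure. One schedule serves all Harmony functions within given bounds on size and weights. GSC therefore samples in polynomial time whenever Glauber dynamics does, and it can parse context-free grammars with polynomially bounded integer weights in polynomial time. We also prove that raising $q$ while lowering $T$ in the unaltered network can need time $\exp(\Omega(R^{1/4}))$ with $R$ roles, even when the roles do not interact.

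## 1 Introduction: The cost of discreteness in a continuous network

### 1.1 The context of the work

Theories of language describe mental representations as discrete structures, while models of the brain describe them as continuous patterns of activity. An account joining the two must explain how a continuous process arrives at the structures a grammar prescribes, with the prescribed probabilities, in a reasonable time.

*Gradient Symbolic Computation* (Smolensky, Goldrick & Mathis, 2014; Cho, Goldrick & Smolensky, 2017) is such an account. Symbol structures form a finite *grid* in a vector space, and a grammar is a quadratic *Harmony* function $H$ on that space. The network performs noisy gradient ascent, at temperature $T$, on $H+qQ$, where $Q$ penalizes states off the grid.

Tupper, Smolensky and Cho (2018), henceforth TSC, supplied the mathematical foundation. They showed that the equilibrium distribution tends to the Boltzmann distribution on the grid as $q\to\infty$, and that slow cooling finds the best structure. Their informal time estimates are discouraging. Equilibration takes time exponential in $q/T$, and getting within $\eta$ of the optimum with probability $1-\epsilon$ takes time of order $\epsilon^{-1/\eta}$. They close by asking for better schedules, and point to those in which $q$ rises while $T$ falls or stays fixed.

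Similar questions arise for other continuous networks. Böhm et al. (2022) demonstrate approximate Boltzmann sampling in analog Ising machines experimentally, and Zhou et al. (2026) compare annealing paths for such machines using dynamical mean-field theory. Šíma and Orponen (2003) simulate deterministic discrete networks by symmetric continuous ones, using additional units. Closest in spirit to our work, Mostafa, Müller and Indiveri (2015) give each winner-take-all circuit in a network its own inhibitory rhythm, and find numerically that the result resembles a Markov chain. That chain need not satisfy detailed balance (Müller & Indiveri, 2016). We know of no earlier guarantee for GSC that is polynomial in the network size and the accuracy.

### 1.2 The technical problem

The difficulty is that $q$ does two jobs. It must be large for continuous states to represent discrete Harmonies accurately, but the barriers between grid points grow in proportion to it. We avoid this conflict by keeping the network out of equilibrium.

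When the units excite themselves, a role can stably hold either one filler or an equal *blend* of two. Single fillers lose stability when $q$ is low, and blends lose stability when $q$ is high. A brief dip in $q$ therefore lets an occasional role take up a second filler, and a later rise forces it to choose between the two. These are the proposal and acceptance steps of a Markov chain. We show that their timing can be arranged so that the chain is the Boltzmann machine of the grammar, to any desired accuracy, without additional units or signals addressed to individual roles.

Several ingredients are borrowed. Clocking an element through a bifurcation to amplify a weak input is the principle of the parametron (Goto, 1959). Balanced competition between two units is known to produce a drift-diffusion decision (Bogacz et al., 2006). Cho and Smolensky (2016) studied bifurcations of blends in GSC. Finally, we use the representation of the logistic distribution as a mixture of normal distributions (Andrews & Mallows, 1974).

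Section 2 sets up the problem and previews the results. Section 3 analyzes a single role. Section 4 proves the simulation theorem and the lower bound for annealing. Section 5 derives polynomial-time schedules for sampling and parsing, and Section 6 discusses what remains open.

## 2 The formal problem and preview of results

There are $F\ge2$ fillers, $R$ roles and $N=FR$ units. A state is $y=(y_1,\dots,y_R)$ with $y_\rho\in\mathbb R^F$, and the grid is $\mathcal G=\{e_1,\dots,e_F\}^R$. We write $[y]$ for a grid point nearest to $y$. As in the calculations of TSC, gradients and noise refer to these filler/role coordinates. With $W$ symmetric, let
$$H(y)=\tfrac12y^{\mathsf T}Wy+b^{\mathsf T}y,\qquad Q(y)=\sum_\rho Q_1(y_\rho),\qquad Q_1(z)=-\tfrac12(|z|^2-1)^2-\tfrac12\sum_i z_i^2(1-z_i)^2 .$$
Additive constants in $H$ are immaterial. The GSC dynamics is
$$dy=\nabla\big(H+q(t)Q\big)(y)\,dt+\sqrt{2T(t)}\,dB. \tag{1}$$

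Multiplying $H$, $q$ and $T$ by a common factor only speeds up the clock. To exclude this way of saving time, we define the *cost* of a run as
$$\int_0^{t_{\rm end}}\big(\|H\|+q(t)+T(t)\big)\,dt,\qquad \|H\|=\max_k\Big(|b_k|+\sum_l|W_{kl}|\Big),$$
where $H$ is the Harmony actually used in (1).

The target distribution is $\mu(x)\propto e^{H(x)/\Theta}$ on $\mathcal G$. Its temperature $\Theta$ need not equal $T$. The *Boltzmann machine* $X(\tau)$ (Ackley, Hinton & Sejnowski, 1985) is here the continuous-time chain that jumps from $x$ to each $x'$ differing in one role at rate
$$L\Big(\frac{H(x')-H(x)}{\Theta}\Big),\qquad L(u)=\frac1{1+e^{-u}} .$$
It is reversible with respect to $\mu$. For $F=2$ it is Glauber dynamics, and we use that name for every $F$. Let $\mathcal A$ be its generator and $\tau_{\rm mix}(\epsilon)$ its total variation mixing time.

To prepare the network, put $a=3(1+\sqrt3)/8$ and $\beta_k=2(a-1)b_k+(a-\frac32)W_{kk}$, and define
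$$H^\kappa(y)=H(y)+\sum_{k=1}^N\beta_k\,y_k(y_k-1)+\frac\kappa2\big(|y|^2-R\big), \tag{2}$$
where $k$ runs over units. This is a quadratic Harmony that **equals $H$ on the grid**. All weights between distinct units are unchanged. We call $\kappa$ the self-excitation.

For fixed $F$ we will establish the following.

**Fact 1.** With Harmony $H^\kappa$, a suitable constant $T$ and a periodic $q$, the rounded state follows the Boltzmann machine up to time $\tau$, with total variation error $\epsilon$. The cost is polynomial in $N$, $\|H\|/\Theta$, $\tau$ and $1/\epsilon$. The schedule depends on $H$ only through upper bounds on $N$ and $\|H\|$ (Theorem 4.3).

**Fact 2.** There are concave Harmony functions whose Boltzmann machines mix in time $O(\log R)$, but for which every schedule with $q$ nondecreasing and $T$ nonincreasing from a bounded initial value needs cost $\exp(\Omega(R^{1/4}))$ (Theorem 4.4).

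**Fact 3.** From any initial state, GSC can get within $\eta$ of an $\epsilon$-accurate sample from $\mu$ at cost polynomial in $N$, $\|H\|/\Theta$, the mixing time, $1/\epsilon$ and $1/\eta$. It samples local grammars on strings and trees, and parses weighted context-free grammars, at polynomial cost (Section 5).

## 3 Basic properties of a single role as $q$ varies

Let $n$ be a large integer, and put
$$\sigma=n^{-15},\qquad \ell=(\log n)^2,\qquad \gamma=n^{-2},\qquad \delta=n^{-3}.$$
Positive constants $c,C$ may depend on $F$, and $\tilde O$ hides powers of $\log n$. All statements are for sufficiently large $n$.

We will see that, with $\lambda=q/\kappa$ and time measured in units of $1/\kappa$, each role obeys
$$\dot z=f_\lambda(z)+O(\sigma\ell),\qquad f_\lambda(z)=z+\lambda\nabla Q_1(z). \tag{3}$$
This section is deterministic. Its lemmas hold for every forcing term of the indicated size, and under any relabeling of the fillers.

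Differentiation gives
$$f_\lambda(z)_i=\lambda z_iG_i,\qquad G_i=\lambda^{-1}+1-2|z|^2+3z_i-2z_i^2 .$$
Let $u_1=e_1$ and $u_2=e_1+e_2$. For $k=1,2$ there is an equilibrium $s_ku_k$, where $s_k=s_k(\lambda)$ is the positive root of
$$(2k+2)s^2-3s-1=\lambda^{-1}.$$
The Jacobian there is symmetric. Writing $s=s_k$, its eigenvalues are:

- $-\lambda s((4k+4)s-3)<0$ along $u_k$;
- $\lambda s(2s-3)$ along each $e_j$ with $j>k$;
- $\lambda s(3-4s)$ along $e_1-e_2$, when $k=2$.

Both $s_k$ decrease with $\lambda$, and
$$s_1(2/7)=\tfrac32,\qquad s_2(8)=\tfrac34,\qquad s_1(8)=a .$$
Thus a single filler is stable for $\lambda>2/7$, and a blend is stable for $2/7\le\lambda<8$.

We will use the identities
$$G_1=(s_1-z_1)(4s_1+4z_1-3)-2\sum_{j\ge2}z_j^2,\qquad G_j-G_1=(z_1-z_j)(2z_1+2z_j-3). \tag{4}$$
While $z$ is bounded and $z_1\ge\frac12$, the second shows that the ratios $r_j=z_j/z_1$ satisfy
$$\dot r_j=\lambda z_1\,r_j(1-r_j)(2z_1+2z_j-3)+O(\sigma\ell). \tag{5}$$
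So a weaker filler gains on the leader when their activations sum to more than $3/2$.

Let $I_k$ be the segment $\{su_k:\frac12\le s\le2\}$.

**Lemma 3.1 (Settling).** *Fix $\lambda>0$ and $k\in\{1,2\}$.*

*(a) If all eigenvalues at $s_ku_k$ are negative, there is $c_0>0$ such that $\operatorname{dist}(z(0),I_k)\le c_0$ implies $z(\ell)=s_ku_k+O(\sigma\ell)$.*

*(b) If they are nonpositive and $\operatorname{dist}(z(0),I_k)=\tilde O(\sigma)$, then $z(\ell)=s_ku_k+\tilde O(\sigma)$.*

*Proof.* The unforced solution starting at the nearest point of $I_k$ stays on the ray through $u_k$ and converges exponentially to $s_ku_k$. Let $d$ be its distance from $z$, and let $\Lambda$ be the largest eigenvalue. While $d\le1$,
$$\dot d\le(\Lambda+Ce^{-ct}+Cd)\,d+O(\sigma\ell).$$
In case (a), as long as $Cd\le|\Lambda|/2$, Gronwall's inequality gives $d(t)\le Cd(0)e^{\Lambda t/2}+O(\sigma\ell)$. For small $c_0$ the condition therefore persists. In case (b), as long as $d\le1/\ell$ and $t\le\ell$, it gives $d(t)\le C(d(0)+\sigma\ell^2)$, so that condition also persists. Finally, $e^{-c\ell}=o(\sigma)$. ∎

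Let $\Phi$ be the standard normal distribution function. Define $p$, $\zeta_*$ and $\lambda_*$ by
$$p=1-\Phi(\zeta_*)=n^{-3},\qquad s_1(\lambda_*)=\tfrac32-\gamma .$$
Then $\zeta_*$ is of order $\sqrt{\log n}$, and $\lambda_*$ is slightly above $2/7$.

**Lemma 3.2 (Amplification).** *There is $t_*=O(\log n)$, depending only on $n$, with the following property. Suppose $z_1(0)=\frac32+\tilde O(\sigma)$ and $z_j(0)=\tilde O(\sigma n)$ for $j\ge2$. Apply $\lambda=\frac14$ for time $t_*$, and then $\lambda=\lambda_*$ for time $\ell$. At the end,*
$$z_1=\tfrac32-\gamma+\tilde O(\gamma^2),\qquad z_j=\frac{\gamma}{\zeta_*}\Big(\frac{z_j(0)}{\sigma n}+\tilde O(1/n)\Big)\quad(j\ge2).$$

*Proof.* Let $s(t)e_1$ be the unforced solution with $s(0)=\frac32$. Define the gain $M$ by $M(0)=1$ and $\dot M/M=1+\lambda(1-2s(t)^2)$.

In the first interval $s\le s_1(\frac14)<1.56$, so $\dot M/M\ge0.03$. In the second, $\dot M/M$ lies between $-C\gamma-Ce^{-c(t-t_*)}$ and $0$, so $M$ changes by a factor in $[c,1]$. By continuity we can choose $t_*=O(\log n)$ so that the final gain is $M_*=\gamma/(\zeta_*\sigma n)$. Then $c\le M(t)\le CM_*$ throughout.

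Put $A=1+\max_{j\ge2}|z_j(0)|/(\sigma n)=\tilde O(1)$, and suppose that $|z_j|\le A\gamma$ for all $j\ge2$ up to the current time. Then $z_1$ obeys the scalar equation for $s$ with forcing $\tilde O(\gamma^2)$. That equation is uniformly contracting on $[1.4,1.6]$, so $z_1=s(t)+\tilde O(\gamma^2)$. Hence $\dot z_j=(\dot M/M+\tilde O(\gamma))z_j+O(\sigma\ell)$, which gives
$$z_j(t)=M(t)\big[z_j(0)(1+\tilde O(\gamma))+\tilde O(\sigma)\big].$$
This is $O(A\gamma/\zeta_*)=o(A\gamma)$, so the supposition persists. Evaluating at the final time proves the lemma. ∎

**Lemma 3.3 (Forming a blend).** *Let $\lambda=\lambda_*$ and $s=\frac32-\gamma$. Suppose $z_1(0)=s+\tilde O(\gamma^2)$, $z_j(0)=\tilde O(\gamma)$ for $j\ge2$, and $z_j(0)\le\gamma-\delta$ for $j\ge3$.*

*(a) If $z_2(0)\le\gamma-\delta$, then $\operatorname{dist}(z(n^4),I_1)=o(1)$.*

*(b) If $z_2(0)\ge\gamma+\delta$, then $\operatorname{dist}(z(n^4),I_2)=o(1)$.*

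*Proof.* Note that $\tilde O(\gamma^2)=o(\delta)$ and $\sigma\ell=o(\gamma\delta)$. The following inequalities hold strictly at time $0$:

1. $1\le z_1\le s+\delta/4$;
2. $-|r_j(0)|-\gamma\le r_j\le(\gamma-\delta/2)/s$, for each $j$ with $z_j(0)\le\gamma-\delta$;
3. in case (b), $(\gamma+\delta/2)/s\le r_2\le1+1/n$;
4. in case (b), $z_1+z_2\ge\frac32+\delta/4$.

We show that whenever all of them hold and one is an equality, the derivative points strictly inward.

For 1, use (4). At the upper end $G_1\le-c\delta$. At the lower end $G_1\ge\frac72-2-o(1)$.

For 2, we have $z_1+z_j\le(s+\delta/4)(\frac32-\delta/2)/s\le\frac32-\delta/5$. By (5), $|r_j|$ decreases at both ends.

For 3, inequality 4 and (5) show that $r_2$ moves toward $1$ at both ends.

For 4, suppose $z_1+z_2=\frac32+\delta/4$. Inequality 3 gives
$$z_1\le s\,\frac{3/2+\delta/4}{3/2+\delta/2}\le s-\delta/5.$$
Thus $w=s-z_1$ lies in $[\delta/5,\frac12]$, and $z_2=w+\gamma+\delta/4$. By (4),
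$$G_2\ge G_1\ge6w-4w^2-\tilde O(\gamma^2)\ge\delta/2,$$
so $z_1+z_2$ increases.

The inequalities therefore hold for all time, which proves (a). In case (b), (5) gives $\dot r_2\ge c\delta\,r_2(1-r_2)$ whenever $r_2\le1-1/n$. So $|r_2-1|\le1/n$ from time $O(\delta^{-1}\log n)<n^4$ onward. ∎

**Lemma 3.4 (Resolving a blend).** *Let $\lambda=16$. Suppose that initially $z_1,z_2=\frac34+o(1)$, $z_1-z_2\ge\sigma n$, and $z_j=\tilde O(\sigma)$ for $j\ge3$. Then $z(2\ell)=s_1(16)e_1+O(\sigma\ell)$.*

*Proof.* Here $1<s_1<1.02$. As long as $r_2\le1$, (4) and (5) show that the inequalities $\frac12\le z_1\le1.1$, $r_2\ge-1/n$ and $|r_j|\le1/n$ for $j\ge3$ persist.

If $z_1+z_2=\frac32$ and the other coordinates vanish, then
$$G_1=G_2=\lambda^{-1}-\tfrac72+6z_1z_2\le-\tfrac1{16}.$$
By continuity there is $c_1>0$ such that $z_1+z_2$ decreases at rate at least $c_1$ whenever it is within $c_1$ of $\frac32$. Hence $z_1+z_2\le\frac32-c_1$ from time $2$ onward.

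On $[0,2]$, (5) and Gronwall's inequality keep $1-r_2\ge c\sigma n$. Afterwards (5) gives $\dot r_2\le-c'r_2(1-r_2)$ for $1/n\le r_2\le1-c\sigma n$. So $r_2$ never reaches $1$, and $|r_2|\le1/n$ after time $O(\log n)<\ell$. Apply Lemma 3.1(a) on $[\ell,2\ell]$. ∎

## 4 Mathematical results for the scheduled dynamics

### 4.1 For fixed $T$ and periodic $q$, simulation of the Boltzmann machine

Assume $N\le n$ and $\|H\|\le n\Theta$, and set
$$\kappa=n^{18}\Theta,\qquad T=\tfrac12n^{-12}\Theta . \tag{6}$$
Measure time in units of $1/\kappa$ and write $q=\kappa\lambda$. Then (1), with Harmony $H^\kappa$, becomes
$$dy_\rho=\big(f_\lambda(y_\rho)+h_\rho(y)\big)dt+\sigma\,dB_\rho,\qquad h=\kappa^{-1}\nabla H^0, \tag{7}$$
where $H^0$ is (2) without its last term. While all roles are bounded by a constant, $h_\rho=O(\sigma n^{-2})$. Its Lipschitz constant in the maximum norm is also $O(\sigma n^{-2})$.

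We need one classical result (Andrews & Mallows, 1974; Stefanski, 1991). Let $Y$ have the Kolmogorov distribution,
$$\mathbb P(Y\le u)=1-2\sum_{j\ge1}(-1)^{j-1}e^{-2j^2u^2}=\frac{\sqrt{2\pi}}u\sum_{j\ge1}e^{-(2j-1)^2\pi^2/(8u^2)}\qquad(u>0).$$
Then $L(u)=\mathbb E\,\Phi(u/(2Y))$ for all real $u$.

For $m=1,\dots,n$, let $\alpha_m$ be the $(m-\frac12)/n$ quantile of $1/(2Y)$. The two series give $c/\log n\le\alpha_m^2\le C\log n$. Since $\alpha\mapsto\Phi(\alpha u)$ is monotone with values in $[0,1]$,
$$\Big|\frac1n\sum_{m=1}^n\Phi(\alpha_mu)-L(u)\Big|\le\frac1n\qquad\text{for all }u. \tag{8}$$

**The schedule.** One period consists of $n$ cycles. With $D_m=2\alpha_m^2n^6/a^2$, cycle $m$ has six stages.

| Stage | $\lambda$ | Duration | Purpose |
|---|---|---|---|
| 1 | $2/7$ | $\ell+n^2$ | inactive fillers collect noise |
| 2 | $1/4$ | $t_*$ | the noise is amplified |
| 3 | $\lambda_*$ | $\ell+n^4$ | a filler above threshold joins a blend |
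| 4 | $1$ | $\ell$ | all roles settle |
| 5 | $8$ | $\ell+D_m$ | a blend accumulates evidence |
| 6 | $16$ | $2\ell$ | the blend is resolved |

The final $n^2$ time units of stage 1 and the final $D_m$ of stage 5 are called *pauses*.

Within a cycle, define $\xi$ by $d\xi=-\xi\,dt+dB$, starting from $0$. Call the cycle *quiet* if $|\xi_\rho|\le\ell$ throughout for every $\rho$, and if during each pause, of length $D$, every $B_\rho$ stays within $\ell\sqrt D$ of its value at the start of that pause. Gaussian maximal inequalities and a union bound show that a cycle is quiet except with probability $n^Ce^{-c\ell^2}$.

The process $z=y-\sigma\xi$ satisfies $\dot z_\rho=f_\lambda(y_\rho)+h_\rho(y)+\sigma\xi_\rho$. In a quiet cycle each $z_\rho$ therefore obeys (3), provided all roles have $|z_\rho|\le3$. This condition persists, because for $\lambda\ge\frac14$ and $|z_\rho|=3$,
$$z_\rho\cdot f_\lambda(z_\rho)\le\lambda\big(5|z_\rho|^2+3|z_\rho|^3-2|z_\rho|^4\big)=-36\lambda .$$
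The pauses need a finer description.

**Lemma 4.1.** *Consider a pause of length $D$ in a quiet cycle. Suppose each role starts it within $\tilde O(\sigma)$ of an equilibrium $\bar y_\rho$ of the kind described in Section 3, whose Jacobian $J_\rho$ is negative semidefinite. At the end of the pause, the component of $z_\rho-\bar y_\rho$ orthogonal to $\ker J_\rho$ is $\tilde O(\sigma)$. For each unit vector $v\in\ker J_\rho$,*
$$v\cdot(z_\rho-\bar y_\rho)=D\,v\cdot h_\rho(\bar y)+\sigma\,v\cdot\Delta B_\rho+\tilde O(\sigma),$$
*where $\Delta B_\rho$ is the Brownian increment over the pause.*

*Proof.* As long as every role is within $\sigma n^{17/4}$ of its equilibrium, the drift in (7) is
$$J_\rho(y_\rho-\bar y_\rho)+h_\rho(\bar y)+O(\sigma n^{-13/2}).$$
The component of $z_\rho-\bar y_\rho$ orthogonal to the kernel then contracts at a constant rate under forcing $O(\sigma\ell)$, so it stays $\tilde O(\sigma)$.

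Along $v$ the linear term vanishes. Since $D\le n^6\ell$, the remainder integrates to $o(\sigma)$. This gives the stated formula, together with its analogue at each earlier time. The kernel component is thus at most $C\sigma n^{-2}D+\sigma\ell\sqrt D+\tilde O(\sigma)=\tilde O(\sigma n^4)$. So no role leaves the assumed neighborhood. ∎

Say that $y$ is *ready at* $x\in\mathcal G$ if each $y_\rho$ is within $\sigma\ell^2$ of $\{sx_\rho:\frac12\le s\le2\}$. In that case $[y]=x$. Let $\mathcal A_m$ be the generator obtained from $\mathcal A$ by replacing $L(u)$ with $\Phi(\alpha_mu)$.

**Lemma 4.2.** *Suppose cycle $m$ starts ready at $x$. It can be coupled with one step $x\to X'$ of the Markov kernel $I+p\mathcal A_m$ so that it ends ready at $X'$, except with probability $\tilde O(Np/n)$.*

*Proof.* We follow a quiet cycle through its stages.

*Stages 1–4.* By Lemma 3.1(b), the first pause starts within $\tilde O(\sigma)$ of $\frac32x$ in every role. The kernels are spanned by the units inactive in $x$. By Lemma 4.1, each inactive unit $k$ ends the pause at $\sigma n\zeta_k+\tilde O(\sigma)$, where the $\zeta_k=\Delta B_k/n$ are independent standard normal variables. The active units end it at $\frac32+\tilde O(\sigma)$. By Lemma 3.2, after the first $\ell$ time units of stage 3, unit $k$ has value
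$$\frac\gamma{\zeta_*}\big(\zeta_k+\tilde O(1/n)\big).$$

Call $k$ *proposed* if $\zeta_k>\zeta_*$. This has probability $p$. We discard the event that two units are proposed, which has probability at most $(Np)^2\le Np/n$. We also discard the event that some $|\zeta_k-\zeta_*|\le\ell^{C}/n$, for a sufficiently large $C$. The normal density in this interval is $O(\zeta_*p)$, so this event has probability $\tilde O(Np/n)$.

Now a proposed unit has value at least $\gamma+\delta$, and every other inactive unit has value at most $\gamma-\delta$. Lemma 3.3 applies to every role, and so does Lemma 3.1(a) in stage 4. A role without a proposal keeps its filler through stages 4–6, by repeated use of Lemma 3.1(a).

*Stages 5–6.* Suppose filler $j$ is proposed in role $\rho$, whose current filler is $i$. Let $x'$ be $x$ with this replacement, and put $\Delta=H(x')-H(x)$. By Lemma 3.1, the second pause starts within $\tilde O(\sigma)$, in every role, of the state
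$$\bar y_\rho=\tfrac34(e_i+e_j),\qquad \bar y_{\rho'}=a\,x_{\rho'}\quad(\rho'\ne\rho).$$
The kernel in role $\rho$ is spanned by $v=(e_j-e_i)/\sqrt2$.

For either of the two competing units $k\in\{i,j\}$ of role $\rho$, let $g_k=\sum_lW_{kl}x_l$, summed over units in other roles. The choice of $\beta_k$ gives
$$\partial_kH^0(\bar y)=ag_k+b_k+\tfrac34W_{kk}+\tfrac12\beta_k+\tfrac34W_{ij}=a\big(g_k+b_k+\tfrac12W_{kk}\big)+\tfrac34W_{ij}.$$
Subtracting, we obtain the exact identity $\partial_jH^0(\bar y)-\partial_iH^0(\bar y)=a\Delta$. Since $\kappa^{-1}=\sigma n^{-3}/\Theta$, Lemma 4.1 gives, at the end of the pause,
$$v\cdot z_\rho=\sigma\sqrt{D_m}\,\big(\alpha_m\Delta/\Theta+\zeta'\big)+\tilde O(\sigma).$$
Here $\zeta'=v\cdot\Delta B_\rho/\sqrt{D_m}$ is standard normal and independent of the proposals.

Discard the event that there is a proposal and $|\alpha_m\Delta/\Theta+\zeta'|\le1/n$. Its probability is at most $Np/n$. Otherwise the two activations differ by more than $\sigma n$, and Lemma 3.4 applies. The cycle ends ready at $x'$ if $\alpha_m\Delta/\Theta+\zeta'>0$, and ready at $x$ if not.

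Outside the discarded events, the outcome is thus a function of the variables $\zeta_k,\zeta'$. Under their unconditioned law, this function takes each neighboring value $x'$ with probability $p(1-p)^{N-R-1}\Phi(\alpha_m\Delta/\Theta)$. Its law is within $O(N^2p^2)$ of the required kernel. ∎

**Theorem 4.3.** *Fix $F$, let $n$ be sufficiently large, and let $\Theta>0$. Take $\kappa$ and $T$ from (6). The schedule above is piecewise constant, takes values $q\in[\kappa/4,16\kappa]$, and depends only on $n$ and $\Theta$. Let $P$ be its period.*

*For every $H$ with $N\le n$ and $\|H\|\le n\Theta$, run (1) with Harmony $H^\kappa$ from a state ready at $x\in\mathcal G$, and start the Boltzmann machine at $x$. Each period costs $O(n^7\log n)$. For every $k$, the two processes can be coupled so that*
$$\mathbb P\big(y(jP)\text{ is ready at }X(j/n^2)\text{ for all }j\le k\big)\ \ge\ 1-\frac{(\log n)^C\,Nk}{n^3}.$$

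In other words, simulating the Boltzmann machine for time $\tau\ge1$ costs $O(\tau n^9\log n)$ and incurs total variation error $\tilde O(N\tau/n)$. No assumption is made on the signs, the graph or the mixing properties of the interactions.

*Proof.* A period has rescaled length $O(n^7\log n)$, and $\|H^\kappa\|+q+T=O(\kappa)$. This gives the cost.

Apply Lemma 4.2 to the $n$ cycles in turn, using the Markov property. One period then realizes the kernel $\prod_m(I+p\mathcal A_m)$, except with probability $\tilde O(Np)$. In the maximum row sum norm, all the generators have norm at most $2N$. Since $np=n^{-2}$, (8) gives
$$\prod_{m=1}^n(I+p\mathcal A_m)=I+n^{-2}\mathcal A+O(Np)+O(N^2n^{-4})=e^{\mathcal A/n^2}+O(Nn^{-3}).$$
Couple successive periods and add the failure probabilities. ∎

### 4.2 For increasing $q$ and decreasing $T$, an exponential lower bound

An *annealing schedule* has $q\ge0$ nondecreasing and $T\ge0$ nonincreasing. This class contains the schedule analyzed by TSC, as well as the schedules with rising $q$ that they leave open.

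Let $F=2$, let $R$ be even, and put $g=R^{-1/2}$. Define
$$\phi(z)=-\tfrac1{50}(z_1-1)^2-\tfrac12(z_2-0.54)^2,\qquad H(y)=\sum_{\rho\le R/2}\phi(y_\rho)+g\sum_{\rho>R/2}\phi(y_\rho). \tag{9}$$
We call the two kinds of roles *strong* and *weak*. Since $\phi(e_2)-\phi(e_1)=1/50$, the unique grid maximizer $x^*$ has filler 2 in every role. The Boltzmann machine mixes in time $O(\log R)$ at every temperature, and at $\Theta=1/R$ we have $\mu(x^*)\to1$. So the next result applies to sampling as well as optimization.

**Theorem 4.4.** *For every $T_0>0$ there is $c>0$ such that the following holds for all large even $R$. Run (1) with the Harmony (9), starting from the Gaussian density proportional to $e^{H/T_0}$. For every annealing schedule with $T\le T_0$ and cost at most $\exp(cR^{1/4})$,*
$$\mathbb P\big([y(t_{\rm end})]=x^*\big)\le\exp(-cR^{1/4}).$$

Informally, the weak roles need the network to become cold while $q$ is still small, and doing so traps the strong roles.

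*Proof.* Constants here may depend on $T_0$. The roles evolve independently.

*A trap for every $q$.* Let $U=[0.86,1.5]\times[-0.1,0.55]$. All its points round to $e_1$. The field $\nabla\phi$ points strictly inward on every face, because $\phi$ is separable and its maximizer $\bar z=(1,0.54)$ is interior. The same holds for $\nabla Q_1$. Indeed,
$$\partial_1Q_1=-z_1(4z_1^2-3z_1-1+2z_2^2),$$
and symmetrically for $\partial_2Q_1$. On the face $z_1=0.86$ the bracket is at most $-0.6216+0.605<0$. On $z_2=0.55$ the corresponding bracket is at least $-1.44+1.4792>0$. On the faces $z_1=1.5$ and $z_2=-0.1$ the relevant brackets are also positive.

Choose $r,c_1>0$ so that, within distance $r$ of any face, both fields have inward normal component at least $c_1$. Take $r$ small enough that $e_1$ and $\bar z$ are interior to $U'=\{z\in U:\operatorname{dist}(z,\partial U)\ge r\}$.

Consider a role with Harmony $\omega\phi$, where $\omega\in\{1,g\}$. Suppose it is in $U'$ at a time after which $T\le\sqrt g\,(\omega+q)$. Let $\psi=\sum e^{-c_1d/\sqrt g}$, summed over the four faces, where $d$ is the distance to the face. Inside $U$, the generator applied to a summand is nonpositive where $d\le r$. Elsewhere it is at most $C(1+q)g^{-1/2}e^{-c_1r/\sqrt g}$. Since $\psi\ge1$ on $\partial U$, Dynkin's formula bounds the probability of leaving $U$ during the run by
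$$C(1+\text{cost})\,g^{-1/2}e^{-c_1r/\sqrt g}\le\tfrac12, \tag{10}$$
if $c$ is small enough.

Let $t_1=\inf\{t:T\le g\}$ and $t_2=\inf\{t:T\le\sqrt g\,q\}$, both truncated at $t_{\rm end}$.

*Case $t_2\le t_1$.* Consider a weak role, and let $V_t=-(g\phi+qQ_1)/T$ for $t<t_2$. Since $\phi,Q_1\le0$, the function $V_t$ is pointwise nondecreasing in $t$, and
$$-g\phi/T_0\le V_t\le-\phi-Q_1/\sqrt g .$$
The initial density is $Z^{-1}e^{g\phi/T_0}$, with $Z=O(1/g)$.

For a piecewise constant schedule, the density at time $t$ is at least $Z^{-1}e^{-V_t}$. This inequality survives each constant stretch because $e^{-V_t}$ is invariant there, and it survives each jump because $V_t$ increases. Integrating over the closed ball of radius $g^{1/4}$ about $e_1$, where $|Q_1|\le C\sqrt g$, gives
$$\mathbb P\big(y_\rho(t_2)\in U'\big)\ge c'g^{3/2}.$$
A general annealing schedule is a limit in $L^1[0,t_2]$ of monotone step schedules obeying the same bounds. The solutions converge in probability and $U'$ is closed, so the estimate holds in general. After $t_2$, (10) applies to the weak roles.

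*Case $t_1<t_2$.* Between these times $q<T/\sqrt g\le\sqrt g$. By monotonicity, $q\le\sqrt g$ on $[0,t_1]$. Compare a strong role with the solution $\tilde y$ that has the same initial value, noise and temperature, but $q=0$. This is a Gaussian process with mean $\bar z$ and covariance at most $25T_0I$. We have $\nabla^2\phi\le-\frac1{25}I$ and
$$\nabla^2Q_1=\operatorname{diag}(1-2|z|^2+6z_i-6z_i^2)-4zz^{\mathsf T}\le\tfrac52I .$$
Consequently,
$$\frac d{dt}|y_\rho-\tilde y|\le-\Big(\frac1{25}-\frac52q\Big)|y_\rho-\tilde y|+q\,|\nabla Q_1(\tilde y)|,$$
and so $\mathbb E|y_\rho(t_1)-\tilde y(t_1)|\le C\sqrt g$. Since $\bar z$ is interior to $U'$, we get $\mathbb P(y_\rho(t_1)\in U')\ge c'$. After $t_1$ we have $T\le g$, so (10) applies to the strong roles.

In either case, $R/2$ independent roles each end in $U$ with probability at least $c'g^{3/2}/2$. As $Rg^{3/2}=R^{1/4}$, the theorem follows. ∎

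## 5 Polynomial-time schedules for $q,T$

Theorem 4.3 starts from a ready state. One warm interval at the beginning removes this requirement. We keep the assumptions and time units of Section 4.1.

**Lemma 5.1.** *There is a schedule of cost $O(n)$ that takes any initial state in $\mathbb R^N$ to a ready state, except with probability $CRn^{-c}$.*

*Proof.* The global maxima of $Q_1$ are the points $e_i$, and they are nondegenerate. So we can fix $\lambda_0\ge1$ for which the global maxima of $V(z)=\frac12|z|^2+\lambda_0Q_1(z)$ are exactly the points $s_1(\lambda_0)e_i$. Run (7) for time $n$ with $\lambda=\lambda_0$, and with $\sigma$ replaced by $\sigma_0$, where $\sigma_0^2=C_0/\log n$.

Itô's formula gives $\frac d{dt}\mathbb E|y|^2\le CR-c(\mathbb E|y|^2)^2/R$. Hence $\mathbb E|y(t)|^2\le CR$ for $t\ge1$, whatever the initial state. Also $|h(y)|\le Cn^{-17}(|y|+\sqrt N)$. By Girsanov's theorem and Pinsker's inequality, deleting $h$ after time $1$ changes the law by $O(n^{-15})$ in total variation. It therefore suffices to consider one uncoupled role, with drift $\nabla V$.

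From any state, the same moment bound puts this role in a fixed ball one time unit later, with probability at least $\frac12$. Over the next time unit, its path density relative to $\sigma_0B$ is
$$\exp\Big\{\sigma_0^{-2}\Big[V(z(1))-V(z(0))-\tfrac12\int_0^1\big(|\nabla V|^2+\sigma_0^2\Delta V\big)dt\Big]\Big\}.$$
This is at least $e^{-C/\sigma_0^2}$ on paths in a fixed larger ball. Brownian bridges from the first ball to the unit ball stay in the larger one with probability at least $\frac12$. Thus the time-$2$ transition density on the unit ball is at least $ce^{-C_1/\sigma_0^2}$, from every starting point.

Take $C_0=2C_1$. By Doeblin's coupling, the role ends within $e^{-c\sqrt n}$ of its equilibrium distribution, which is proportional to $e^{2V/\sigma_0^2}$. That distribution has mass at most $Ce^{-c/\sigma_0^2}=Cn^{-c'}$ outside the $c_0$-neighborhoods of the maxima. Now return the noise to $\sigma$ for time $\ell$ and apply Lemma 3.1(a). ∎

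**Theorem 5.2.** *Fix $F$. Given $H$, $\Theta>0$, an integer $\tau\ge1$ and $\epsilon,\eta\in(0,1)$, there are a value of $\kappa$ and a schedule with the following properties for the network with Harmony $H^\kappa$, from every initial state.*

1. *The cost is polynomial in $N$, $\|H\|/\Theta$, $\tau$, $1/\epsilon$ and $1/\eta$. The schedule depends only on $\Theta$ and on upper bounds for these quantities.*
2. *With probability at least $1-\epsilon$, $y(t_{\rm end})$ is within $\eta$ of the grid.*
3. *The law of $[y(t_{\rm end})]$ is within $\epsilon/2$, in total variation, of the law of $X(\tau)$ for some distribution of $X(0)$. In particular, it is within $\epsilon$ of $\mu$ if $\tau\ge\tau_{\rm mix}(\epsilon/2)$.*

*Proof.* Apply Lemma 5.1, then $\tau n^2$ periods of Theorem 4.3, and finally $\lambda=n$ for time $\ell/n$.

In the last step, measure time in units of $1/\lambda$. The drift of a role becomes $z/n+\nabla Q_1(z)$, and the noise and coupling only shrink. The proof of Lemma 3.1(a) applies to this field uniformly in $n$. Since $s_1(n)=1+O(1/n)$, the network ends within $O(\sqrt R/n)$ of the grid point at which it was ready.

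The total failure probability is $CRn^{-c}+\tilde O(N\tau/n)$, and the cost is $O(\tau n^9\log n)$. A polynomially large $n$ meets all the requirements. ∎

Every polynomial mixing bound for the Boltzmann machine now becomes a guarantee for GSC. For example, order the roles and let
$$\Gamma=\max_k\sum_{\rho\le k<\rho'}\max_{i,j}|W_{i\rho,j\rho'}| .$$

**Corollary 5.3 (Strings and trees).** *GSC samples from $\mu$, to accuracies $\epsilon$ and $\eta$, at cost polynomial in $R$, $e^{(\Gamma+\|H\|)/\Theta}$, $1/\epsilon$ and $1/\eta$.*

*Proof.* We use the cutwidth argument of Berger, Kenyon, Mossel and Peres (2005), and two standard bounds (Levin & Peres, 2017). First, choose a path between each pair of states $x,x'$. The relaxation time is at most the maximum, over transitions $u\to u'$, of
$$\frac{1}{\mu(u)\mathcal A(u,u')}\sum_{(x,x')\text{ using }u\to u'}\mu(x)\mu(x')\cdot(\text{path length}).$$
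Second, $\tau_{\rm mix}(\epsilon)$ is at most the relaxation time multiplied by $\log(1/(\epsilon\min\mu))$.

Join $x$ to $x'$ by changing the roles in order. If a transition changes role $k$ from $u=(x'_{<k},x_{\ge k})$, then $\bar u=(x_{<k},x'_{\ge k})$ determines the pair, and $\mu(x)\mu(x')\le e^{4\Gamma/\Theta}\mu(u)\mu(\bar u)$. A single move changes $H$ by at most $2\|H\|$. So the relaxation time is at most $2Re^{(4\Gamma+2\|H\|)/\Theta}$, and $\log(1/\min\mu)\le R(\log F+2\|H\|/\Theta)$. Apply Theorem 5.2. ∎

The cost is thus polynomial for strings with constraints of bounded range and weights $O(\Theta\log R)$. It is also polynomial for trees of bounded degree with mother–daughter constraints and weights $O(\Theta)$, since such trees have cutwidth $O(\log R)$. For a fixed grammar with a unique optimum, taking $1/\Theta$ to be a large multiple of $\log(2/\epsilon)$ solves the optimization problem at cost polynomial in $1/\epsilon$ and $1/\eta$.

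For parsing, take a grammar in Chomsky normal form. As usual in Harmonic Grammar, every possible rule is allowed, and disfavored rules have negative weights. Assume the weights are integers. Given a sentence, an *item* is a nonterminal together with a span. A *production* $e\in E$ is a rule applied at specified positions. It has a weight $w_e$, a head item, and zero or two child items.

For $u\in\mathbb R^E$ and an item $I$, let
$$(Au)_I=\sum_{e\text{ with head }I}u_e-\sum_{e\text{ with child }I}u_e .$$
Indicator vectors of parses satisfy $Au=\mathbf 1_{\rm root}$. These are the flow constraints of Martin, Rardin and Campbell (1990).

Represent each production by $K$ roles with fillers *on* and *off*. Let $u_e$ be the mean activation of their *on* units, and take the quadratic Harmony
$$H=w\cdot u-M\,|Au-\mathbf 1_{\rm root}|^2 .$$

**Corollary 5.4 (Parsing).** *Suppose the sentence has a unique parse $u^*$ of maximum weight. For suitable $K$, $M$ and schedule, GSC ends with probability at least $1-\epsilon$ in a state where the productions with a majority of roles on are exactly those of $u^*$. The network size and cost are polynomial in the sentence length, the number of nonterminals, $\max_e|w_e|$ and $1/\epsilon$.*

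*Proof.* We first show that high Harmony forces $u\in[0,1]^E$ to be near $u^*$. Let $v_I$ be the best weight of a derivation from item $I$. These numbers are polynomially bounded and are used only in the proof. The entries of $w-A^{\mathsf T}v$ are nonpositive integers. Call $e$ *tight* if its entry is zero.

Put $S=\sum_{e\text{ not tight}}u_e$ and $r=Au-\mathbf 1_{\rm root}$. The deficit $\mathcal D=H(u^*)-H(u)$ satisfies
$$\mathcal D\ge S-v\cdot r+M|r|^2\ge S+\frac M2|r|^2-\frac{|v|^2}{2M}. \tag{11}$$

Working upward from short spans, define $\pi_I\in\mathbb R^E$ as the average of $\mathbf 1_e+\sum_{J\text{ child of }e}\pi_J$ over the tight $e$ with head $I$. Use weights proportional to $u_e$, or equal weights if these all vanish. Each $\pi_I$ is a mixture of best derivations from $I$, so $\pi_{\rm root}=u^*$. Moreover,
$$u-u^*-\sum_Ir_I\pi_I=\sum_eu_e\Big(\mathbf 1_e+\sum_{J\text{ child of }e}\pi_J-\pi_{{\rm head}(e)}\Big).$$
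The tight terms on the right sum to zero, and each bracket has entries in $[-1,1]$. Hence
$$|u-u^*|_\infty\le S+|r|_1. \tag{12}$$

Next we show that the Boltzmann machine reduces $\mathcal D$ quickly. Production $e$ has $K|u_e-u_e^*|$ roles that disagree with $u^*$. Each column of $A$ has squared norm at most $3$. By concavity, the Harmony changes $\Delta$ obtained by flipping each disagreeing role separately therefore sum to at least
$$\nabla_uH\cdot(u^*-u)-3M|E|/K\ \ge\ \mathcal D-3M|E|/K .$$
For every real $\Delta$ we have $\Delta L(\Delta/\Theta)\ge\max(\Delta/2,-\Theta)$. Use the first bound for disagreeing roles and the second for the rest. This gives
$$\mathcal A\mathcal D\le-\tfrac12\mathcal D+\frac{3M|E|}{2K}+K|E|\Theta .$$

Choose $M$ to be at least $50|v|^2/\epsilon$, using the polynomial bound on $v$, and at least $32$ times the number of items. Then choose $K$, and then $1/\Theta$, polynomially large. From any start we get $\mathbb E\mathcal D\le\epsilon/100$ after logarithmic time. By (11) and Markov's inequality, $S+\frac M2|r|^2\le\frac14$ with probability at least $1-\epsilon/2$. On this event $|r|_1\le\frac18$, so (12) gives $|u-u^*|_\infty<\frac12$. Theorem 5.2 transfers the conclusion to the network. ∎

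## 6 Discussion

Theorems 4.3 and 5.2 answer the question about better schedules raised by TSC. With suitable self-weights and biases, searching a continuous space costs only polynomially more than jumping between discrete structures. The network need not reach its own equilibrium for its outputs to have the probabilities assigned by the grammar. Blends have a definite function in this computation: they hold the current and proposed symbols together while the rest of the structure chooses between them. Some dependence on the difficulty of the grammar, such as its mixing time, is to be expected, since maximizing a general quadratic Harmony on the grid includes Max-Cut.

Two limitations remain. First, Theorem 4.4 concerns the unaltered network with a bounded initial temperature. It rules out a general polynomial guarantee for annealing, but we have not shown that annealing also fails for $H^\kappa$, or that an oscillating schedule needs self-excitation. Second, our exponents are large, and the construction uses weak noise and accurately placed values of $q$. We have not tried to optimize these requirements. Whether a smooth, imprecise rhythm can achieve the same simulation with nearly linear overhead is the natural next question for GSC as a model of the brain.

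## References

Ackley, D., Hinton, G., & Sejnowski, T. (1985). A learning algorithm for Boltzmann machines. *Cognitive Science, 9*.

Andrews, D., & Mallows, C. (1974). Scale mixtures of normal distributions. *Journal of the Royal Statistical Society B, 36*.

Berger, N., Kenyon, C., Mossel, E., & Peres, Y. (2005). Glauber dynamics on trees and hyperbolic graphs. *Probability Theory and Related Fields, 131*.

Bogacz, R., Brown, E., Moehlis, J., Holmes, P., & Cohen, J. (2006). The physics of optimal decision making. *Psychological Review, 113*.

Böhm, F., Alonso-Urquijo, D., Verschaffelt, G., & Van der Sande, G. (2022). Noise-injected analog Ising machines enable ultrafast statistical sampling and machine learning. *Nature Communications, 13*.

Cho, P. W., Goldrick, M., & Smolensky, P. (2017). Incremental parsing in a continuous dynamical system: Sentence processing in Gradient Symbolic Computation. *Linguistics Vanguard, 3*.

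Cho, P. W., & Smolensky, P. (2016). Bifurcation analysis of a Gradient Symbolic Computation model of incremental processing. *Proceedings of the Cognitive Science Society*.

Goto, E. (1959). The parametron, a digital computing element which utilizes parametric oscillation. *Proceedings of the IRE, 47*.

Levin, D., & Peres, Y. (2017). *Markov Chains and Mixing Times* (2nd ed.). American Mathematical Society.

Martin, R. K., Rardin, R., & Campbell, B. (1990). Polyhedral characterization of discrete dynamic programming. *Operations Research, 38*.

Mostafa, H., Müller, L., & Indiveri, G. (2015). Rhythmic inhibition allows neural networks to search for maximally consistent states. *Neural Computation, 27*.

Müller, L., & Indiveri, G. (2016). Neural sampling by irregular gating inhibition of spiking neurons and attractor networks. arXiv:1605.06925.

Šíma, J., & Orponen, P. (2003). Continuous-time symmetric Hopfield nets are computationally universal. *Neural Computation, 15*.

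Smolensky, P., Goldrick, M., & Mathis, D. (2014). Optimization and quantization in gradient symbol systems. *Cognitive Science, 38*.

Stefanski, L. (1991). A normal scale mixture representation of the logistic distribution. *Statistics & Probability Letters, 11*.

Tupper, P., Smolensky, P., & Cho, P. W. (2018). Discrete symbolic optimization and Boltzmann sampling by continuous neural dynamics: Gradient Symbolic Computation. arXiv:1801.03562.

Zhou, S., Wong, K. Y. M., Wang, J., Hui, D. S. W., Ebler, D., & Sun, J. (2026). Optimality and annealing path planning of dynamical analog solvers. arXiv:2603.13778.
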